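# Optimal estimation of bivariate tail dependence with known and unknown marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rank-based empirical tail copula has a smaller asymptotic variance than its counterpart built on the true marginals. We compare the best possible estimators instead. For i.i.d. bivariate data under a polynomial second order condition, we determine the exact local minimax error, in probability, for estimating the tail copula at a point. This is done at every tail copula if the marginals are known, and at every continuously differentiable one if they are not. In each case a single estimator attains the bound without knowledge of the second order parameters, and in the second case it uses only the ranks. The comparison is then reversed: known marginals are strictly better in the Clayton, logistic and Hüsler–Reiss models. For a coefficient of tail dependence $\lambda\in(0,1)$, ignoring them multiplies the worst-case sample size by exactly $1+\lambda$. At individual tail copulas the factor is unbounded.

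*Keywords and Phrases:* adaptive estimation, local minimax bound, rank-based inference, tail copula, threshold selection

*AMS Subject Classification:* Primary 62G32; secondary 62G05, 62C20

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. with continuous marginal cdfs $F,G$ and copula $C$, and put $(U_i,V_i)=(F(X_i),G(Y_i))$. For $z=(x,y)$ write $|z|=x\vee y$. The lower tail copula is
$$\Lambda_C(z)=\lim_{t\to0}C(tz)/t .$$
Upper tails are covered by passing to the survival copula. If $F$ and $G$ are known, $\Lambda_C$ can be estimated by
$$\tilde\Lambda_k(z)=\frac1k\sum_{i=1}^n\mathbb I\{U_i\le kx/n,\ V_i\le ky/n\}.$$
Replacing $U_i,V_i$ by their ranks divided by $n$ gives the estimator $\hat\Lambda_k$ of Huang (1992). The bias is controlled by a second order condition, which we take in the form
$$|C(z)-\Lambda_C(z)|\le L|z|^{1+\rho}\qquad\text{for }|z|\le t_0. \tag{1.1}$$
Here $t_0\in(0,1/4]$ is fixed, and $\mathcal C(\rho,L)$ denotes the class of copulas satisfying (1.1).

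For suitable $k$ and differentiable $\Lambda_C$, the two estimators have Gaussian limits $\mathbb B_\Lambda$ and $\mathbb G_\Lambda$ at rate $\sqrt k$, see Einmahl et al. (2012). Bücher (2014) proved that the covariance of $\mathbb G_\Lambda$ never exceeds that of $\mathbb B_\Lambda$, so that $\hat\Lambda_k$ is the better of the two even if the marginals are known. He also observed that the two call for different values of $k$. Related comparisons are given by Genest and Segers (2010) and Bücher and Krali (2026).

This leaves open whether the marginals are of no use, or whether $\tilde\Lambda_k$ merely uses them badly. To decide, one needs the best attainable accuracy in both situations, with the bias and the choice of $k$ taken into account. Marginal information is known to improve other estimators, see Bickel et al. (1991), Genest and Segers (2009) and Einmahl and Segers (2009), but these works do not give bounds that account for threshold bias. Drees and Huang (1998) found the optimal rate for tail dependence, but rates do not separate the two situations. Garcin and Nicolas (2021) choose $k$ for the standard estimator by a plug-in method. For the univariate tail index, Drees (2001) gave sharp bounds when $\rho$ is known, and Carpentier and Kim (2015) showed that an unknown $\rho$ costs a power of $\log\log n$. See also Boucheron and Thomas (2015) and Lederer et al. (2025). We know of no published exact bound in the bivariate model (1.1).

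We show that, near a tail copula $\Lambda$ and for unknown $\rho$, the smallest error that can be guaranteed with probability tending to one is
$$c_\rho\,L^{1/(2\rho+1)}\Big(\frac{2\,v\log\log n}{n}\Big)^{\rho/(2\rho+1)},\qquad 
c_\rho^{2\rho+1}=(1+\rho)^{1+\rho}\Big(\frac{2\rho+1}{2\rho^2}\Big)^{\rho}. \tag{1.2}$$
The *effective variance* $v$ equals $v_K(\Lambda,\rho)$ for known and $v_U(\Lambda,\rho)$ for unknown marginals. In the latter case $\Lambda$ is assumed to be continuously differentiable. Both are given by a convex minimization problem, and $v_U/v_K$ is the factor by which the sample must grow to make up for not knowing the marginals.

The proofs use the duality between linear estimators and least favourable directions, as in Donoho (1994), and the many-hypotheses argument for adaptation, as in Lepski and Spokoiny (1997) and Carpentier and Kim (2015). The main new difficulty is that a least favourable direction is merely square integrable, and must be realized by copulas that obey (1.1) all the way to the origin.

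Section 2 constructs the estimators and proves (1.2), together with a version for known $\rho$. Section 3 compares $v_K$ and $v_U$ and closes with the Clayton model.

## 2 Main result

We estimate $\lambda_C=\Lambda_C(z_0)$, where $z_0=(1,y_0)$ and $0<y_0\le1$. By homogeneity and symmetry this covers all points. In *case K* the marginals are known, and in *case U* they are arbitrary and continuous. The subscripts $K$ and $U$ are dropped when both cases are meant.

Let $E=(0,\infty]^2\setminus\{(\infty,\infty)\}$, with generic point $(u,v)$. Put $A_z=(0,x]\times(0,y]$ and $E_R=\{u\wedge v\le R\}$. A signed measure $\gamma$ on $E$ that is finite on each $E_R$ is determined by its cdf $\gamma(A_z)$, $z\in(0,\infty)^2$, together with its marginals $\gamma(u\le x)$ and $\gamma(v\le y)$. We identify a tail copula $\Lambda$ with the measure that has cdf $\Lambda$ and marginals $x$ and $y$. It may charge the two lines at infinity.

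Tail copulas are concave, and 1-Lipschitz in each variable. Their partial derivatives satisfy $\dot\Lambda_1\le y/x$ and $\dot\Lambda_2\le x/y$. "Homogeneous" always means of order one. In case U the tail copula $\Lambda$ around which we localize is assumed to satisfy

**(D)** $\dot\Lambda_1$ and $\dot\Lambda_2$ exist and are continuous on $(0,\infty)^2$.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Lambda)$. Let $\mathcal A$ be the space of functions $a(u)+b(v)$ with $a,b\in L^2(0,\infty)$ and $a(\infty)=b(\infty)=0$. Then $g\perp\mathcal A$ means that $g\Lambda$ has zero marginals. With $\Pi$ the projection onto $\mathcal A^\perp$, define
$$\psi^K_z=\Pi\,\mathbb I_{A_z},\qquad \psi^U_z=\mathbb I_{A_z}-\dot\Lambda_1(z)\mathbb I\{u\le x\}-\dot\Lambda_2(z)\mathbb I\{v\le y\}.$$
Let $\mathcal M$ be the set of finitely supported signed measures $\mu$ on $(0,\infty)^2$ such that $\int H\,d\mu=H(z_0)$ for every homogeneous $H$. Write $\psi_\mu=\int\psi_z\,\mu(dz)$ and $\|\mu\|_\rho=\int|z|^{1+\rho}\,d|\mu|$. We define $\kappa$ and $v$ by
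$$\kappa=\inf_{\mu\in\mathcal M}\big\{\|\psi_\mu\|+\|\mu\|_\rho\big\}=c_\rho\,v^{\rho/(2\rho+1)}. \tag{2.1}$$
Replacing each $\delta_z$ in $\mu$ by $s^{-1}\delta_{sz}$ preserves $\mathcal M$. It multiplies the two terms in (2.1) by $s^{-1/2}$ and $s^\rho$. We call this a dilation.

**Lemma 2.1.** *a) Let $g\in L^2(\Lambda)$, let $H$ be homogeneous, and suppose that $|\langle g,\psi_z\rangle-H(z)|\le A|z|^{1+\rho}$ for all $z$. Then*
$$H(z_0)\le\kappa\,\|g\|^{2\rho/(2\rho+1)}A^{1/(2\rho+1)}.$$
*b) There is such a pair with $\|g\|\le1$, $A=1$ and $H(z_0)=\kappa$, and with $g\perp\mathcal A$ in case K. The function $H$ is continuous and $|H(z)|\le4|z|$.*

*Proof.* For a), note that $H(z_0)=\int H\,d\mu\le\|g\|\|\psi_\mu\|+A\|\mu\|_\rho$ for all $\mu\in\mathcal M$, and use dilations.

For b), give the space of pairs $(f,\mu)$ the norm $\|f\|+\|\mu\|_\rho$. Then $\kappa$ is the distance from $(\psi_{z_0},\delta_{z_0})$ to the subspace of pairs $(\psi_\mu,\mu)$ for which $\mu$ annihilates all homogeneous functions. By the Hahn–Banach theorem, there is a functional $\langle g,f\rangle-\int b\,d\mu$ with $\|g\|\le1$ and $|b(z)|\le|z|^{1+\rho}$ that vanishes on this subspace and equals $\kappa$ at that point. Testing it with $\mu=\delta_{sz}-s\delta_z$ shows that $H(z)=\langle g,\psi_z\rangle-b(z)$ is homogeneous. In case K replace $g$ by $\Pi g$. Finally, $H$ is the locally uniform limit of $s^{-1}\langle g,\psi_{sz}\rangle$ as $s\to0$, and $\|\psi_z\|\le3|z|^{1/2}$. □

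We now define the estimator, for large $n$. Put $\ell=\log\log n$, let $m$ be the largest power of two not exceeding $\log\ell$, and let
$$\mathcal K=\{(1+1/m)^j:j\in\mathbb N\}\cap[\log n,\ n/m^2].$$
The lines $x=i/m$ and $y=y_0j/m$, $1\le i,j\le m^2$, divide $E$ into cells $B$. We discard the cell that is unbounded in both directions. For $k\in\mathcal K$ let
$$\hat p_k(B)=k^{-1}\#\{i:(n/k)(U_i,V_i)\in B\},$$
with normalized ranks in place of $U_i,V_i$ in case U.

A *model table* is an array $p(B)=\Lambda'(B')$, where $\Lambda'$ is any tail copula. In case K, $B'=B$. In case U, $B'$ is the cell corresponding to $B$ after the lines have been moved to arbitrary finite positions in the same order. The table is *accepted* at level $k$ if
$$\Big(k\sum_B\frac{\{\hat p_k(B)-p(B)\}^2}{\hat p_k(B)+m^{-5}}\Big)^{1/2}\le(1+3/m)\sqrt{2\ell}. \tag{2.2}$$
Let $J_k$ be the smallest closed interval that contains the values $\Lambda'(z_0)$ of all accepted tables and the *anchor* $m\,\hat p_k(A_{z_0/m})$. The anchor is the usual estimator at level $k/m$.

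Start with the value $0$ and run through $\mathcal K$ in decreasing order, replacing the current value by the nearest point of $J_k$. The final value is $\hat\lambda_n$. It does not depend on $\Lambda$, $\rho$ or $L$, and in case U it depends only on the ranks. Combining intervals across scales in this way is in the spirit of Goldenshluger and Nemirovski (1997) and Juditsky (1997).

**Theorem 2.2.** *Let $\rho,L>0$ and let $\Lambda$ be a tail copula, satisfying (D) in case U. Let $\mathcal P_\eta$ be the set of pairs $(r,C)$ with $r>0$, $|r-\rho|\le\eta$, $C\in\mathcal C(r,L)$ and $\sup_{|z|\le1}|\Lambda_C(z)-\Lambda(z)|\le\eta$. Put*
$$s_n(r)=L^{1/(2r+1)}(2\ell/n)^{r/(2r+1)}.$$

*a) For every $c>\kappa$ there is $\eta>0$ such that*
$$\sup_{\mathcal P_\eta}\Pr\big(|\hat\lambda_n-\lambda_C|>c\,s_n(r)\big)\to0 .$$

*b) For every $0\le c<\kappa$, every $\eta>0$ and every sequence of estimators $\check\lambda_n$,*
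$$\sup_{\mathcal P_\eta}\Pr\big(|\check\lambda_n-\lambda_C|>c\,s_n(r)\big)\to1 .$$

*In case U the suprema also extend over all continuous marginals.*

*Proof of a).* Take $\eta\le\rho/2$. All asymptotic statements below are uniform over $\mathcal P_\eta$, and "w.h.p." means with probability tending to one. Write $t=k/n$ and $s_n=s_n(r)$. Define $k^*$ by
$$L(k^*/n)^r=(2\ell/k^*)^{1/2}=s_n,$$
and let $k_1$ be the smallest element of $\mathcal K$ above $k^*$. Then $k_1/k^*\to1$.

Let $I=[\lambda_C-cs_n,\lambda_C+cs_n]$. We show that w.h.p. $J_{k_1}\subset I$, and that $J_k$ meets $I$ for all $k\le k_1$. This suffices, because projecting a point of $I$ onto an interval that meets $I$ yields a point of $I$.

*Step 1: the true table.* Let $P$ and $P_n$ be the law and the empirical law of the $(U_i,V_i)$. Put
$$p_0(B)=P(tB)/t,\qquad W_k(B)=\sqrt k\,(P_n-P)(tB)/t .$$
The *true table* $p^C$ has $\Lambda'=\Lambda_C$. In case U its lines $x$ and $y$ are moved to $U_{\lfloor kx\rfloor:n}/t$ and $V_{\lfloor ky\rfloor:n}/t$. In both cases
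$$\hat p_k(B)-p^C(B)=k^{-1/2}W_k(B')+\{p_0(B')-\Lambda_C(B')\}. \tag{2.3}$$

By Chebyshev's inequality, a given line moves by more than $k^{-1/3}$ with probability $O(mk^{-1/3})$. Next, for every Borel set $S$,
$$\mathrm E\sup_z|(P_n-P)(S\cap A_z)|\le \mathrm{const}\,\{P(S)/n\}^{1/2}.$$
This follows by conditioning on the number of observations in $S$ and using the bound $\mathrm E\sup|F_N-F|\le\mathrm{const}\,N^{-1/2}$ for bivariate empirical cdfs (Kiefer, 1961). Let $z$ be a grid point, possibly with one infinite coordinate, and let $S$ consist of the strips of half-width $tk^{-1/3}$ through $tz$. Then the supremum of $|W_k(A_{z'})-W_k(A_z)|$ over displacements of at most $k^{-1/3}$ has mean $O(k^{-1/6})$.

There are $O(m^4)$ grid points, and $\sum_{k\in\mathcal K}k^{-1/12}=O(m(\log n)^{-1/12})$. Hence, w.h.p. and for all $k\in\mathcal K$,
$$\text{no line moves by more than }k^{-1/3},\qquad \max_B|W_k(B')-W_k(B)|\le4k^{-1/12}. \tag{2.4}$$

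*Step 2: levels $k\le k^*m^{-15}$.* For a unit vector $(e_B)$, the variable $\sum_Be_BW_k(B)\{p_0(B)+m^{-5}\}^{-1/2}$ has variance at most one. It is a sum of independent centred terms bounded by $2m^{5/2}k^{-1/2}$. By Bernstein's inequality it exceeds $(1+1/m)\sqrt{2\ell}$ with probability at most $e^{-\ell(1+1/m)}$.

The unit sphere has a $1/m$-net with at most $(3m)^{2m^4}$ points. Moreover $|\mathcal K|\le2me^{\ell}$ and $m^5\log m=o(\ell)$. Hence, w.h.p. and for all $k\in\mathcal K$,
$$\Big(\sum_B\frac{W_k(B)^2}{p_0(B)+m^{-5}}\Big)^{1/2}\le\frac{1+1/m}{1-1/m}\sqrt{2\ell}.$$
Together with (2.4) this gives $\max_B|\hat p_k(B)-p_0(B)|=o(m^{-6})$. So changing these denominators to those in (2.2) costs a factor $1+o(1/m)$.

The term in braces in (2.3) is at most $4Lt^r(2m)^{1+r}$ in absolute value, and $\sqrt kLt^r=\sqrt{2\ell}\,(k/k^*)^{r+1/2}$. Its contribution to the left side of (2.2) is therefore $O(\sqrt\ell\,m^{r+11/2-15(r+1/2)})=o(\sqrt\ell/m)$. The contribution of $W_k(B')-W_k(B)$ is $o(1)$. Thus the true table is accepted, and $\lambda_C\in J_k$.

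*Step 3: levels $k^*m^{-15}\le k\le k_1$.* Passing from the $(U_i,V_i)$ to ranks changes a quadrant count by at most the sum of the changes in the two marginal counts. Therefore the anchor differs from $m\,p_0(A_{z_0/m})$ by $O(mk^{-1/2})$ in mean. That number differs from $\lambda_C$ by $O(m^{-r}s_n)$. There are $O(m\log m)$ levels in this range, and every power of $m$ is $o(\sqrt\ell)$. So all these anchors are within $o_P(s_n)$ of $\lambda_C$.

*Step 4: level $k=k_1$.* Call a point dyadic if it is a grid point for all large $n$. Choose $\mu\in\mathcal M$ supported on dyadic points, and boundedly supported step functions $a,b$ with jumps on the grid, such that
$$f=\int\mathbb I_{A_z}\,d\mu-a(u)-b(v)\qquad\text{satisfies}\qquad\|f\|+\|\mu\|_\rho<c .$$
In case U we require $f=\psi^U_\mu$. Such a choice exists. Indeed, membership in $\mathcal M$ only prescribes the sum of $|z|\mu(\{z\})$ on each ray, so rays and points can be moved slightly, and $\psi_z$ is continuous in $z$.

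Put $c_f=\int a+\int b$ and $p(f)=\sum_Bf(B)p(B)$. For every model table,
$$p(f)+c_f-\Lambda'(z_0)=\int\big\{\Lambda'(z')-\Lambda'(z)-\nabla\Lambda(z)\cdot(z'-z)\big\}\,\mu(dz), \tag{2.5}$$
where $z'$ is the moved point. In case K the right side is to be read as zero. Since the marginals of $P$ are uniform, (2.3) and (2.4) give
$$|\hat p_k(f)-p^C(f)-k^{-1/2}W_k(f)|\le Lt^r\{\|\mu\|_r+o_P(1)\}+o_P(k^{-1/2}). \tag{2.6}$$
Here $k^{-1/2}W_k(f)=o_P(s_n)$. For the true table, (2.5) is $O_P(k^{-1/2})=o_P(s_n)$ as well.

Let $h$ be a fixed step function on the grid that vanishes outside some $E_R$. By the Cauchy–Schwarz inequality, all accepted tables satisfy
$$|\hat p_k(h)-p(h)|\le s_n\big\{(\textstyle\int h^2d\Lambda_C)^{1/2}+o_P(1)\big\}. \tag{2.7}$$
In case U, apply (2.7) to indicators of marginal strips. This gives $|z'-z|\le\mathrm{const}\cdot s_n$ on the support of $\mu$ w.h.p., with a constant depending only on $\mu$. Apply it next to quadrants. This gives $\Lambda'=\Lambda_C+o_P(1)$ on any fixed finite set of dyadic points.

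If concave functions converge to a differentiable one, their supergradients converge locally uniformly (Rockafellar, 1970, Theorem 24.5). Since tail copulas are equi-Lipschitz, it follows that for each $\varepsilon>0$ and small enough $\eta$, the integrand in (2.5) is w.h.p. at most $\varepsilon|z'-z|$ in absolute value.

Now combine (2.5), (2.6) and (2.7) with $h=f$. For every $\varepsilon'>0$ and small enough $\eta$, w.h.p. all accepted tables satisfy
$$|\Lambda'(z_0)-\lambda_C|\le s_n(\|f\|+\|\mu\|_\rho+\varepsilon').$$
With Step 3 this proves $J_{k_1}\subset I$. □

For part b) we turn the pair from Lemma 2.1 into a family of measures. To *standardize* a measure means to transform each coordinate by its marginal.

**Lemma 2.3.** *For every $\delta>0$ there exist $\varepsilon_0,\eta_0>0$ and*

- *a tail copula $\Lambda^\circ$ with $\sup_{|z|\le1}|\Lambda^\circ-\Lambda|\le\delta$,*
- *a homogeneous function $H^\circ$ with $H^\circ(z_0)>\kappa-\delta$,*
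- *a bounded function $g^\circ$ that vanishes outside some $E_R$ and has $\int(g^\circ)^2d\Lambda^\circ<1$,*

*with the following properties. The marginals of $g^\circ\Lambda^\circ$ belong to $C_c^\infty(0,\infty)$, and they vanish in case K. The cdf $\Lambda_\varepsilon$ of the standardized measure $(1+\varepsilon g^\circ)\Lambda^\circ$ satisfies*
$$|\Lambda_\varepsilon(z)-\Lambda^\circ(z)-\varepsilon H^\circ(z)|\le|\varepsilon|\,|z|^{1+r} \tag{2.8}$$
*for all $z$, all $|\varepsilon|<\varepsilon_0$ and all $r\in[\rho-\eta_0,\rho]$.*

*Proof.* Write $\|\gamma\|_\nu$ for the $L^2(\nu)$-norm of $d\gamma/d\nu$. This norm does not increase when the same Markov kernel is applied to $\gamma$ and $\nu$. Also,
$$\|\gamma_1+\gamma_2\|^2_{\nu_1+\nu_2}\le\|\gamma_1\|_{\nu_1}^2+\|\gamma_2\|_{\nu_2}^2 .$$
We repeatedly use that a function which vanishes on $(0,\zeta]^2$ and is bounded by $\delta\zeta^{1+\rho}$ is bounded by $\delta|z|^{1+\rho}$.

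Take $(g,H)$ from Lemma 2.1 b). Let $\Gamma$ be the cdf and $a=(a_1,a_2)$ the marginals of $g\Lambda$. Then $\|a\|_*:=\|a_1'\|_2+\|a_2'\|_2\le2$. Put
$$V_\Lambda a=\dot\Lambda_1(z)a_1(x)+\dot\Lambda_2(z)a_2(y),\qquad D=\Gamma-V_\Lambda a=\langle g,\psi_z\rangle .$$
In case K we have $a=0$, and all terms involving $V$ are absent.

*Step 1: smoothing and a commutator bound.* Let $\xi_1,\xi_2$ be independent, with a $C^\infty$ density $\varphi$ that is supported in $[-1,1]$ and has finite Fisher information. For $0<\sigma\le1$ put $Z_j=e^{\sigma\xi_j}\,\mathrm Ee^{-\sigma\xi_j}$. Then $\mathrm E(1/Z_j)=1$ and $|\log Z_j|\le2\sigma$.

Let $T$ be the Markov kernel $(u,v)\mapsto(u',v')=(uZ_1,vZ_2)$. It acts on cdfs by $T\Gamma(z)=\mathrm E\,\Gamma(x/Z_1,y/Z_2)$, and likewise on marginals. The function $\Lambda^\sigma=T\Lambda$ is a smooth tail copula.

We claim that the following holds for every pair $a$ with $a(0)=0$ and $\|a\|_*<\infty$, with $c_0$ independent of $\sigma$.

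1. $V_{\Lambda^\sigma}a$ is the cdf of a measure with marginals $a$ and $\Lambda^\sigma$-norm at most $c_0\|a\|_*/\sigma$.
2. $V_{\Lambda^\sigma}a-TV_\Lambda a$ is the cdf of a measure with marginals $a-Ta$ and $\Lambda^\sigma$-norm at most $c_0\|a\|_*$.

The second claim is a commutator estimate of the type used by DiPerna and Lions (1989).

By symmetry assume $a_2=0$, and put $\alpha(u)=a_1(u)/u$. Hardy's inequality gives $\|\alpha\|_2\le2\|a\|_*$ and $\|u\alpha'\|_2\le3\|a\|_*$. Let $\xi(x,u)$ be the value of $\xi_1$ for which $uZ_1=x$. The densities of $uZ_1$ at $x$ and of $x/Z_1$ at $u$ are $\varphi(\xi(x,u))/(\sigma x)$ and $\varphi(\xi(x,u))/(\sigma u)$. Therefore
$$V_{\Lambda^\sigma}a(z)=\int\frac{\alpha(x)}\sigma\,\varphi(\xi(x,u))\Pr(vZ_2\le y)\,d\Lambda ,$$
and $TV_\Lambda a(z)$ is the same integral with $\alpha(u)$ in place of $\alpha(x)$.

Give $(u,v,\xi_1,\xi_2)$ the measure $\Lambda\otimes\varphi\otimes\varphi$, and consider the weights
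$$w_1=u'\alpha'(u')+\frac{\alpha(u')}{\sigma}\frac{\varphi'}{\varphi}(\xi_1),\qquad w_2=\frac{\alpha(u)}{\sigma}\frac{\varphi'}{\varphi}(\xi_1),$$
both taken to be zero if $u=\infty$. Note that $w_1\varphi$ is the $\xi_1$-derivative of $\alpha(u')\varphi/\sigma$. Integrating over $\xi_1$ shows that the images of the weighted measures under $(u',v')$ have cdfs $V_{\Lambda^\sigma}a$ and $TV_\Lambda a$. Their first marginals are $a_1$ and $Ta_1$, and their second marginals vanish.

The first marginal of $\Lambda$ is Lebesgue measure, and
$$\|\alpha(\cdot\,Z_1)-\alpha\|_2\le\mathrm{const}\,\sigma\|u\alpha'\|_2 .$$
So the $L^2$-norms of $w_1$ and $w_1-w_2$ obey the two claimed bounds. Passing to images does not increase them.

*Step 2: smooth marginals.* The space $C_c^\infty(0,\infty)$ is dense for $\|\cdot\|_*$. Write $a=a^0+a^1$ with $a^1\in C_c^\infty$ and $\|a^0\|_*\le\delta$. Then choose $\sigma$ small, and $a^2\in C_c^\infty$ with $\|a^2-a^0\|_*\le\sigma\delta$. By Step 1,
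$$\begin{aligned}\bar\Gamma&=T\Gamma+(V_{\Lambda^\sigma}a^0-TV_\Lambda a^0)+V_{\Lambda^\sigma}(a^2-a^0)\\&=TD+TV_\Lambda a^1+V_{\Lambda^\sigma}a^2\end{aligned}$$
is the cdf of a measure $\bar\gamma=\bar g\Lambda^\sigma$. It has marginals $\bar a=Ta^1+a^2\in C_c^\infty$, and $\|\bar\gamma\|_{\Lambda^\sigma}\le1+2c_0\delta$. Moreover,
$$\bar\Gamma-V_{\Lambda^\sigma}\bar a=TD+(TV_\Lambda a^1-V_{\Lambda^\sigma}Ta^1).$$
The term in parentheses vanishes on a square at the origin that does not depend on $\sigma$. By (D), the $\dot\Lambda_j$ are bounded, monotone, continuous functions of $\log(y/x)$, hence uniformly continuous in it. So that term tends to zero uniformly as $\sigma\to0$. For small $\sigma$ we obtain $TH(z_0)\ge\kappa-\delta$ and
$$|\bar\Gamma-V_{\Lambda^\sigma}\bar a-TH|\le(1+2\delta)|z|^{1+\rho}. \tag{2.9}$$

The function $\bar\Gamma$ is smooth on $(0,\infty)^2$. Near the origin it equals $TD$, and $|D(z)|\le5|z|$ there. Hence, on every set
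$$Q=\{z\in(0,\sqrt M]^2:\ 1/M\le y/x\le M\},$$
both $|\nabla\bar\Gamma|$ and $|z|\,|\partial_x\partial_y\bar\Gamma|$ are bounded.

*Step 3: a bounded density.* Put $\pi_M(z)=(x\wedge My,\,y\wedge Mx)$, and let $\pi(z)$ be $\pi_M(z)$ with both coordinates truncated at $\sqrt M$. Let $\gamma_M$ have cdf $\bar\Gamma\circ\pi$ and marginals $\bar a$. On $(0,\infty)^2$ it is the image of the restriction of $\bar\gamma$ to $(0,\sqrt M]^2$ under the map
$$(u,v)\mapsto(u\vee v/M,\ v\vee u/M).$$
With $N=(0,\infty)^2\setminus Q$, the difference $\gamma_M-\mathbb I_{E\setminus N}\bar\gamma$ is therefore carried by the rays $y=Mx$ and $x=My$ and by the two lines at infinity. Parametrize each of these four sets by its smaller coordinate, and put $\epsilon_M^2=\int_N\bar g^2\,d\Lambda^\sigma$. Then $\epsilon_M\to0$ as $M\to\infty$.

The image of $\Lambda^\sigma$ on $\{Mu<v<\infty\}$ under $v/M$ has a constant density, which is at most one. By the Cauchy–Schwarz inequality, the densities of the difference on the rays have $L^2$-norm at most $\epsilon_M$. Its density on a line at infinity is a marginal of $\mathbb I_N\bar\gamma$ minus the corresponding marginals of the two ray parts. This has $L^2$-norm at most $3\epsilon_M$.

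Let $\Lambda_M$ be the tail copula with density $1/8$ on both rays, density $c_M/|z|$ between them, and the remaining marginal mass on the lines at infinity. For small $c_M>0$ its density on these lines is at least $1/2$. For $\beta\in(0,1)$ put
$$\Lambda^\circ=\frac{\Lambda^\sigma+\beta\Lambda_M}{1+\beta},\qquad\gamma^\circ=\frac{\gamma_M}{1+\beta}.$$
Then
$$\|\gamma^\circ\|^2_{\Lambda^\circ}\le(1+2c_0\delta)^2+\mathrm{const}\,\epsilon_M^2/\beta .$$

The density of $\gamma^\circ$ with respect to $\Lambda^\circ$ is bounded. Inside $Q$ this follows from the bound on $\partial_x\partial_y\bar\Gamma$. On the ray $y=Mx$ the density of $\gamma_M$ is $M\partial_y\bar\Gamma(x,Mx)$, for $Mx\le\sqrt M$. On the line $v=\infty$ its cdf is the Lipschitz function $\bar a_1(x)-\bar\Gamma(x\wedge\sqrt M,\,Mx\wedge\sqrt M)$. The other ray and line are symmetric. These descriptions also show that $\gamma^\circ$ is carried by some $E_R$.

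We next check that, for large $M$,
$$|\bar\Gamma\circ\pi-V_{\Lambda^\sigma}\bar a-(TH)\circ\pi_M|\le(1+3\delta)|z|^{1+\rho}. \tag{2.10}$$
For $|z|>\sqrt M$ the left side is at most a constant, independent of $M$, times $|z|$. This suffices. For $|z|\le\sqrt M$ apply (2.9) at $\pi_M(z)$. It remains to compare the values of $V_{\Lambda^\sigma}\bar a$ at $z$ and at $\pi_M(z)$. If these points differ, then by symmetry we may assume $x<y/M\le M^{-1/2}$. Then $\bar a_1(x)=0$, and $\dot\Lambda^\sigma_2\le1/M$ at both points. So the difference is $O(1/M)$, and it vanishes on a fixed square at the origin. This proves (2.10).

*Step 4: standardization.* Put $\tilde\varepsilon=\varepsilon/(1+\beta)$. The standardized cdf of $\Lambda^\circ+\varepsilon\gamma^\circ$ is
$$\Lambda_\varepsilon(z)=\Lambda^\circ(z_\varepsilon)+\tilde\varepsilon\,\bar\Gamma(\pi z_\varepsilon),\qquad z_\varepsilon=z-\tilde\varepsilon\,(\bar a_1(x),\bar a_2(y))+O(\varepsilon^2).$$
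A coordinate of $z$ is changed only on the support of the corresponding $\bar a_j$. The gradient of $\Lambda^\sigma$ is Lipschitz in $(\log x,\log y)$, and $\Lambda_M$ and $\bar\Gamma\circ\pi$ are Lipschitz. Hence
$$\Lambda_\varepsilon-\Lambda^\circ-\tilde\varepsilon\,(\bar\Gamma\circ\pi-V_{\Lambda^\sigma}\bar a)$$
vanishes on a fixed square at the origin and is bounded by $\mathrm{const}\,|\varepsilon|\beta\|\bar a\|_\infty+O(\varepsilon^2)$. The constant in the first term is absolute.

Choose $\beta$ small, then $M$ large, then $\varepsilon_0$ small, and put $H^\circ=(TH)\circ\pi_M/(1+\beta)$. By (2.10), the left side of (2.8) is at most $(1+4\delta)|\varepsilon||z|^{1+\rho}$. It is also $O(|\varepsilon||z|)$. The two bounds together give $(1+5\delta)|\varepsilon||z|^{1+r}$ for $r\in[\rho-\eta_0,\rho]$, if $\eta_0$ is small.

Finally, $\pi_M(z_0)=z_0$ for large $M$, and $\Lambda^\circ$ is close to $\Lambda$ for small $\sigma$ and $\beta$. Divide $\gamma^\circ$ and $H^\circ$ by $1+c_1\delta$ for a large constant $c_1$, and rename $\delta$. □

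*Proof of Theorem 2.2 b).* Apply Lemma 2.3 with $\delta<\min(\kappa-c,\eta)$ and $\eta_0\le\eta\wedge\rho/2$. Put $h=H^\circ(z_0)>c$ and $\tau^2=\int(g^\circ)^2d\Lambda^\circ<1$.

For small $t$ and $\varepsilon$, restrict the measure $\{1+\varepsilon g^\circ(\cdot/t)\}\Lambda^\circ$ to $E_{1/4}$. Complete it to a probability measure $P_{t,\varepsilon}$ by adding an atom at $(\infty,\infty)$. Generate an observation from a draw of $P_{t,\varepsilon}$ by replacing each coordinate above $1/4$ with an independent uniform variable on $(1/4,1]$. This last step does not depend on $(t,\varepsilon)$.

The resulting marginals are continuous, and they are uniform in case K. The copula equals $t\Lambda_\varepsilon(z/t)$ on $[0,1/4]^2$. By (2.8), its tail copula is $\Lambda^\circ+\varepsilon H^\circ$, and it belongs to $\mathcal C(r,L)$ if $|\varepsilon|=Lt^r$.

Given $r\in[\rho-\eta_0,\rho]$, take $\varepsilon=s_n(r)$ and $t$ with $Lt^r=\varepsilon$. Then $n\varepsilon^2t=2\ell$. Let $P_0$ be the measure with $\varepsilon=0$. The density of $P_{t,\varepsilon}$ with respect to $P_0$ is $1+w$, where $\|w\|_\infty=O(\varepsilon)$ and
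$$\int w^2\,dP_0=\varepsilon^2t\{\tau^2+o(1)\}.$$
Under $P_{t,\varepsilon}^n$, the log-likelihood ratio therefore has mean $\{\tau^2+o(1)\}\ell$ and variance $O(\ell)$. Fix $\tau^2<b<1$. By Chebyshev's inequality, uniformly in $r$ and in possibly randomized events $S$,
$$P^n_{t,\varepsilon}(S)\le(\log n)^{b}P_0^n(S)+o(1). \tag{2.11}$$

As $r$ runs through $[\rho-\eta_0,\rho]$, $\log s_n(r)$ covers an interval of length of order $\log n$. So we can pick $N_n\ge\mathrm{const}\cdot\log n$ values $r_j$ such that consecutive ratios of the $s_n(r_j)$ exceed $(h+c)/(h-c)$. The events
$$S_j=\{|\check\lambda_n-\Lambda^\circ(z_0)-h\,s_n(r_j)|\le c\,s_n(r_j)\}$$
are then disjoint, so one of them has $P_0^n(S_j)\le1/N_n$. By (2.11) its probability under the $j$th alternative tends to zero. That alternative belongs to $\mathcal P_\eta$ for large $n$. □

The constant $\kappa$ also governs the problem in which $\rho$ and $L$ are known.

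**Proposition 2.4.** *In the setting of Theorem 2.2, let $\alpha\in(0,1/2)$, let $q_\alpha$ be the upper $\alpha$-quantile of the standard normal law, and put $s_n=L^{1/(2\rho+1)}(q_\alpha^2/n)^{\rho/(2\rho+1)}$. Let $e_n$ be the supremum of*
$$\max\big\{\Pr(\check\lambda_n-\lambda_C>cs_n),\ \Pr(\lambda_C-\check\lambda_n>cs_n)\big\}$$
*over all $C$ with $(\rho,C)\in\mathcal P_\eta$, and in case U over all continuous marginals.*

*If $c>\kappa$, there are $\eta>0$ and estimators with $\limsup e_n\le\alpha$. They may depend on $\Lambda,\rho,L,\alpha,c$, and they are rank-based in case U. If $0\le c<\kappa$, then $\liminf e_n>\alpha$ for all $\eta>0$ and all estimators.*

*Proof.* Choose $k=nt$ with $Lt^\rho=q_\alpha/\sqrt k=s_n$. For $c>\kappa$, take $f$ and $\mu$ as in Step 4 of the proof of Theorem 2.2 a), and put $\check\lambda_n=\hat p_k(f)+c_f$. By (2.6) and by (2.5) for the true table,
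$$|\check\lambda_n-\lambda_C-k^{-1/2}W_k(f)|\le s_n\{\|\mu\|_\rho+o_P(1)\}+\varepsilon\,O_P(k^{-1/2}).$$
The $O_P$-term is the displacement of the lines, whose law does not depend on $C$. The factor $\varepsilon$ is arbitrarily small for small $\eta$. Since $\|f\|+\|\mu\|_\rho<c$, the central limit theorem for $W_k(f)$ gives the first claim.

For $c<\kappa$, consider the measures $P_{t,\pm s_n}$ from the preceding proof. Their log-likelihood ratios with respect to $P_0$ converge to $\pm q_\alpha\tau Z-q_\alpha^2\tau^2/2$, with $Z$ standard normal. So the larger error probability of any test between them is asymptotically at least $\Pr(Z>q_\alpha\tau)>\alpha$. Apply this to the test $\{\check\lambda_n>\Lambda^\circ(z_0)\}$. □

## 3 The value of known marginals

Write $\lambda=\Lambda(z_0)$. The first result extends Bücher's variance inequality, which is the last inequality in (3.1), and identifies the worst cases.

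**Theorem 3.1.** *Let $\rho>0$.*

*a) Every tail copula with (D) satisfies*
$$v_K\le v_U\le\operatorname{Var}\mathbb G_\Lambda(z_0)\le\operatorname{Var}\mathbb B_\Lambda(z_0). \tag{3.1}$$

*b) Let $0<\lambda<y_0$. Over all tail copulas with (D) and $\Lambda(z_0)=\lambda$,*
$$\sup v_K=\Big(\frac1\lambda+\frac1{1-\lambda}+\frac1{y_0-\lambda}\Big)^{-1},\qquad\sup v_U=\Big(\frac1\lambda+\frac1{1-\lambda}\Big)^{-1}.$$
*For $z_0=(1,1)$ the second supremum is $1+\lambda$ times the first.*

*c) The family in b) contains a sequence along which $v_K\to0$ and $v_U\to\lambda(1-\lambda)$.*

*Proof.* Since $\psi^K_z=\Pi\psi^U_z$, we have $v_K\le v_U$. For $\alpha,\beta\in[0,1]$ and $s>0$ put
$$f_s=\mathbb I_{A_{sz_0}}-\alpha\,\mathbb I\{u\le s\}-\beta\,\mathbb I\{v\le sy_0\}.$$
For $s\le t$,
$$\langle f_s,f_t\rangle=s\{\lambda(1-\alpha-\beta)+\alpha^2+\beta^2y_0\}-\alpha(1-\beta)\Lambda(s,ty_0)-\beta(1-\alpha)\Lambda(t,sy_0).$$
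This is non-increasing in $t$. Hence $\langle f_s,f_t\rangle\le(s\wedge t)\,w$, where
$$w=\|f_1\|^2=\lambda(1-\alpha-\beta)^2+(1-\lambda)\alpha^2+(y_0-\lambda)\beta^2 .$$

Let $\nu(ds)=(1+\rho)s^{\rho-1}ds$ on $(0,1)$. This corresponds to the kernel $(1-s^\rho)_+$, familiar from tail index estimation (Csörgő et al., 1985; Drees, 2001). We have
$$\int s\,d\nu=1,\qquad\int s^{1+\rho}d\nu=\frac{1+\rho}{2\rho+1},\qquad\iint(s\wedge t)\,d\nu\,d\nu=\frac{2(1+\rho)}{2\rho+1}.$$
Place discrete approximations of $\nu$ on the ray through $z_0$, and optimize over dilations in (2.1). The resulting bound is $c_\rho w^{\rho/(2\rho+1)}$. Thus $v_K\le w$ for all $\alpha,\beta\in[0,1]$, and $v_U\le w$ for $(\alpha,\beta)=\nabla\Lambda(z_0)$. For the latter choice $w=\operatorname{Var}\mathbb G_\Lambda(z_0)$.

Minimizing $w$ over $\alpha$ and $\beta$ gives the upper bound for $v_K$ in b). By Euler's identity, $\nabla\Lambda(z_0)$ lies on the segment $\alpha+\beta y_0=\lambda$, $\alpha,\beta\ge0$. On this segment the convex function $w$ is at most $\lambda(1-\lambda)$; compare Einmahl and Segers (2021). Since $\operatorname{Var}\mathbb B_\Lambda(z_0)=\lambda$, this proves a) and the upper bounds in b).

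For the lower bounds let $c>1$, $\omega\ge1/y_0$ and $\lambda c\omega\le1$. With $W$ uniform on $[\omega,c\omega]$, put
$$\Lambda(z)=\lambda\,\mathrm E(x\wedge yW).$$
This tail copula satisfies (D), $\Lambda(z_0)=\lambda$ and $\dot\Lambda_2(z_0)=0$. It has mass $\lambda\,du$ on the points $(u,u/W)$, density $1-\lambda$ on the line $v=\infty$, and density $1-\lambda\mathrm EW$ on the line $u=\infty$.

Define $\phi$ by $\phi(0)=0$ and $\phi'(u)=\{c_\rho-(1+\rho)u^\rho\}_+$. Then $\|\phi'\|_2=1$, and $b(u)=\phi(u)-c_\rho u$ lies in $[-u^{1+\rho},0]$. Let $g$ equal $\phi'(u)/\lambda$ on $(0,\infty)^2$, $-\phi'(u)/(1-\lambda)$ on the line $v=\infty$, and zero on the line $u=\infty$. Then $\|g\|^2=1/\{\lambda(1-\lambda)\}$ and
$$\langle g,\psi^U_z\rangle=\mathrm E\phi(x\wedge yW)-\dot\Lambda_2(z)\,\mathrm E\phi(yW).$$
The linear part of $\phi$ contributes a homogeneous function $H$ with $H(z_0)=c_\rho$. The part $b$ contributes two terms of opposite sign. Both are bounded by $(cx)^{1+\rho}$, because $\dot\Lambda_2(z)>0$ forces $yW\le cx$. Lemma 2.1 a) yields
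$$v_U\ge c^{-1-1/\rho}\lambda(1-\lambda). \tag{3.2}$$

For case K take $\omega=1/y_0$ and $c<y_0/\lambda$. Redefine $g$ on the line $u=\infty$ as $-\mathrm E\{W\phi'(vW)\}/(1-\lambda\mathrm EW)$. Then $g\perp\mathcal A$, and $\|g\|^2$ increases by at most $c/(y_0-\lambda c)$. Now $\langle g,\psi_z^K\rangle=\mathrm E\phi(x\wedge yW)$, so Lemma 2.1 a) applies with $A=1$ and gives $v_K\ge\|g\|^{-2}$. Letting $c\downarrow1$ proves b).

For c) take $\omega=1/(\lambda c)$, with $c$ close to one. Up to a null set, $A_{z_0}\subset\{v\le1/\omega\}$. Therefore
$$\|\psi^K_{z_0}\|^2\le1/\omega-\lambda=\lambda(c-1).$$
Dilations of $\delta_{z_0}$ in (2.1) show that $v_K\to0$ as $c\downarrow1$, while (3.2) still holds. □

The examples in this proof are nearly singular. The next result shows that the marginals also help in standard smooth models.

Suppose that $\Lambda$ has a positive continuous density $\dot\Lambda_{12}$ on $(0,\infty)^2$. We call $\Lambda$ *complete* if the following holds, and also holds with the coordinates interchanged. Whenever $b(y)$ is $\Lambda$-integrable on $(1,\infty)\times(0,1)$ and
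$$\int_0^1b(y)\,\dot\Lambda_{12}(x,y)\,dy=0\quad\text{for almost all }x>1, \tag{3.3}$$
we have $b=0$ almost everywhere.

**Theorem 3.2.** *If $\Lambda$ satisfies (D) and is complete, then $0<v_K<v_U$ for every $\rho>0$ and every $z_0$.*

*Proof.* Let $H$ be smooth and homogeneous with $H(z_0)=1$, and let it vanish outside a cone $\{1/M\le y/x\le M\}$. Let $\chi$ be smooth, boundedly supported and equal to one near the origin. Put $g=\partial_x\partial_y(H\chi)/\dot\Lambda_{12}$ on $(0,\infty)^2$ and $g=0$ elsewhere. Then $g$ is bounded, $g\perp\mathcal A$ and $\langle g,\psi^K_z\rangle=(H\chi)(z)$. Lemma 2.1 a) gives $\kappa_K>0$.

Suppose that $\kappa_K=\kappa_U$, and now let $(g,H)$ be the pair from Lemma 2.1 b) in case K. Since $g\perp\mathcal A$,
$$D(z):=\langle g,\mathbb I_{A_z}\rangle=\langle g,\psi^U_z\rangle .$$
So the pair is also optimal in case U, and $\|g\|=1$.

We use the following observation. Suppose that outside a set $\mathcal Z$ we have $|z|\ge\delta$ and $|D-H|\le(1-\delta)|z|^{1+\rho}$, for some $\delta>0$. Then
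$$g\in\overline{\operatorname{span}}\{\psi^U_z:z\in\mathcal Z\}. \tag{3.4}$$
Indeed, let $w$ be orthogonal to this span. For small $|\varepsilon|$, the pair $(g+\varepsilon w,H)$ satisfies the condition of Lemma 2.1 a) with $A=1$. Hence $\|g+\varepsilon w\|\ge1$, and so $g\perp w$.

Since $|D|\le|z|^{1/2}$ and $|H|\le4|z|$, (3.4) holds with $\mathcal Z=(0,R]^2$ for large $R$. Thus $g$ vanishes on $\{u>R,v>R\}$ and equals a function $b(v)$ on $\{u>R,v\le R\}$. The first marginal of $g\Lambda$ is zero. After rescaling this is (3.3), so $b=0$. Exchanging the coordinates shows that $g$ vanishes outside $(0,R]^2$. Let $\bar x\in(0,R]$ be the essential supremum of $u$ on $\{g\ne0\}$.

Next consider $g_\varepsilon=\{g(e^\varepsilon\cdot)+g(e^{-\varepsilon}\cdot)\}/2$. Because $\langle g(s\,\cdot),\psi_z\rangle=D(sz)/s$, the pair $(g_\varepsilon,H)$ satisfies the condition of Lemma 2.1 a) with $A=\cosh(\rho\varepsilon)$. Hence $\|g_\varepsilon\|^2\ge1-O(\varepsilon^2)$. On the other hand, the parallelogram law gives
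$$\|g_\varepsilon\|^2=\cosh\varepsilon-\tfrac14\|g(e^\varepsilon\cdot)-g(e^{-\varepsilon}\cdot)\|^2 .$$
Therefore $\|g(e^\varepsilon\cdot)-g(e^{-\varepsilon}\cdot)\|=O(\varepsilon)$. As $g$ vanishes for $u>\bar x$, it follows that
$$\|g\,\mathbb I\{u>e^{-\varepsilon}\bar x\}\|=O(\varepsilon).$$

Let $x\ge\bar x$. The second marginal of $g\Lambda$ is zero. So $D(z)=0$, and $-D(e^{-\varepsilon}z)$ is the integral of $g$ over a subset of the strip $\{e^{-\varepsilon}\bar x<u\le\bar x\}$. This strip has mass $O(\varepsilon)$, whence $D(e^{-\varepsilon}z)=O(\varepsilon^{3/2})$. The constraint at $e^{-\varepsilon}z$ now gives
$$|D(z)-H(z)|=|H(z)|\le e^{-\rho\varepsilon}|z|^{1+\rho}+O(\varepsilon^{3/2})<|z|^{1+\rho}$$
for small $\varepsilon>0$.

The functions $D$ and $H$ extend continuously by zero to the axes. By compactness, (3.4) therefore holds with $\mathcal Z=(0,\bar x-\delta']\times(0,R]$ for some $\delta'>0$. So $g$ depends only on $v$ on the set $\{u>\bar x-\delta'\}$. It vanishes on $\{u>\bar x\}$, and the density is positive, so it vanishes on all of $\{u>\bar x-\delta'\}$. This contradicts the definition of $\bar x$. □

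**Remark 3.3.**

a) The law of the ranks does not depend on the marginals. Rank-based estimators are therefore bound by $v_U$ even when $F$ and $G$ are known. Under the assumptions of Theorem 3.2, none of them is optimal in that situation.

b) The ratio of the two suprema in Theorem 3.1 b) is $1+\lambda(1-\lambda)/(y_0-\lambda)$. For $y_0<1$ it diverges as $\lambda\uparrow y_0$. This regime arises near the axes in the Clayton model, which is where Bücher (2014) found the largest advantage of $\hat\Lambda_k$ over $\tilde\Lambda_k$.

c) The results concern errors in probability, not mean squared errors. The grid size $m$ grows very slowly, and we make no claim about the behaviour of $\hat\lambda_n$ in small samples. Case U at non-differentiable tail copulas remains open.

**Example 3.4.** The Clayton tail copula $(x^{-\theta}+y^{-\theta})^{-1/\theta}$, $\theta>0$, and the logistic tail copula $x+y-(x^\theta+y^\theta)^{1/\theta}$, $\theta>1$, both have densities of the form
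$$\mathrm{const}\,(xy)^p(x^\theta+y^\theta)^{-q},\qquad q>0 .$$
For $y<1<x$, expand in powers of $(y/x)^\theta$. All coefficients are non-zero, so (3.3) implies $\int_0^1b(y)\,y^{p+j\theta}\,dy=0$ for all integers $j\ge0$. By the Weierstrass theorem, $b=0$.

The Hüsler–Reiss tail copula with parameter $\theta\in(0,\infty)$ has density
$$\mathrm{const}\,(xy)^{-1/2}\exp\{-(\log x-\log y)^2/(2\theta^2)\}.$$
Here (3.3) says that the Mellin transform of $b(y)\,y^{-1/2}e^{-(\log y)^2/(2\theta^2)}$ vanishes on a half-line, so again $b=0$. All three models are thus complete, and Theorem 3.2 applies.

For the Clayton model with $\theta=1$ and $z_0=(1,1)$ we have $\lambda=1/2$. The asymptotic variance is $1/2$ for $\tilde\Lambda_k$ and $3/16$ for $\hat\Lambda_k$. Theorems 3.1 and 3.2 give, for every $\rho>0$,
$$0<v_K<v_U\le3/16,\qquad v_K\le1/6 .$$
We have no closed form for $v_K$ or $v_U$ in this model.
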